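# Sharp Weighting Thresholds for the Least-Squares Construction of Tensors with Prescribed Multilinear Singular Values

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A real tensor with prescribed multilinear singular values can be sought by solving quadratic equations for the Gramians of its unfoldings in the least-squares sense. Rescaling or recombining these equations preserves their solutions but changes the objective function. We ask how much reweighting is possible before spurious local minima appear. For every tensor format, we express the exact threshold $\kappa^*$ in terms of the cone of feasible squared singular values. If the equations are solvable and the weighting has condition number below $\kappa^*$, relative to the Frobenius norm, then every second-order critical point is a solution. Above $\kappa^*$, some weighting and some solvable instance have a spurious local minimum. We prove that $\kappa^*>2$ for all formats, and that the constant 2 is optimal for every order $N\ge2$. The threshold equals $2+\tan^2(\pi/2m)$ for $m\times m$ matrices with $m\ge2$, and $2N-3+4/N$ for $2\times\cdots\times2$ tensors. The upper triangular system of Boussé et al. corresponds to condition number 2. For diagonal targets, we show that it has no spurious local minima even when it is unsolvable.

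KEY WORDS: multilinear singular values; multilinear systems; weighted least squares; spurious local minima; moment polytope

## 1. INTRODUCTION

The singular values of the different unfoldings of a tensor [1] cannot be chosen independently [2, 3, 4]. Deciding which values can occur together is a form of the quantum marginal problem, and the feasible squared values form a polyhedral cone with a complicated description [5]. Tensors with given values are therefore usually constructed numerically, for example by alternating projections or by a Newton method with a local convergence guarantee [2, 3].

Boussé, Vervliet, Domanov, Debals and De Lathauwer [6, Section 5.2] treat this construction as a linear system with a rank-1 structured solution. They prescribe the Gramian of each unfolding, retain the upper triangular equations, and apply a Gauss–Newton method. Discarding the duplicate equations does not affect the solutions. It does affect the objective function: relative to the Frobenius norm, the off-diagonal residuals lose half of their weight, and orthogonal invariance is lost. This raises a question. *How far can the Gramian equations be reweighted before a local method can be trapped?*

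In this paper, we answer the question for arbitrary positive definite weightings. Theorem 1 gives, for each format, the exact condition number $\kappa^*$ at which solvable systems begin to have spurious local minima. It also shows that $\kappa^*>2$. Theorems 2–5 evaluate or bound $\kappa^*$, see Table I. The weighting in [6] has condition number 2, which turns out to be the largest value that is safe in all formats.

**Table I.** Thresholds for solvable Gramian equations of order $N\ge2$.

| Format | Threshold |
|---|---|
| any | $\kappa^*>2$ |
| $m\times m$, with $m\ge2$ | $\kappa^*=2+\tan^2(\pi/2m)$ |
| $2\times\cdots\times2$ | $\kappa^*=2N-3+4/N$ |
| $I_1\ge2$ and $I_N\ge I_1\cdots I_{N-1}$ | $\kappa^*\le2+1/(I_2\cdots I_{N-1})$ |
| at least two modes of size $\ge2$ | $\kappa^*\le8N-13$ |

The closest earlier work falls into two groups. The first exploits invariance. The unweighted objective is the squared norm of a shifted moment map. Its critical points were studied by Kirwan and Ness [7, 8], with real counterparts in [9, 10], and we regard the absence of spurious minima in that case as essentially known. Related results for frames appear in [11]. Scaling and geodesic algorithms for prescribed marginals and spectral objectives are given in [12, 13]. These works do not treat general weightings.

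The second group concerns low-rank matrix recovery, where only one Gramian is measured. In the rank-1 case, the sharp restricted isometry constant is $1/2$, which corresponds to condition number 3 [14]. Our results show that this value does not carry over to coupled Gramians. We borrow from Ha, Liu and Barber [15] the idea of viewing a second-order critical point as a fixed point of a projected gradient step. Our formula for $\kappa^*$ is akin to the relative concavity of Liu and Barber [16]. To our knowledge, the thresholds obtained here are new.

We first fix notation and recall the results that we need. Section 2 derives the threshold, and Section 3 computes or bounds it for particular formats. Section 4 returns to the system of [6], and Section 5 concludes.

### 1.1. Notation and definitions

Tensors are real and of format $I_1\times\cdots\times I_N$ with $N\ge2$, unless stated otherwise. We write $\mathbf T_{(n)}$ for the mode-$n$ unfolding of $\mathcal T$ and $\cdot_n$ for the mode-$n$ product.

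Bold letters usually denote $N$-tuples, with one $I_n\times I_n$ matrix $\mathbf X^{(n)}$ or one vector $\mathbf x^{(n)}\in\mathbb R^{I_n}$ per mode. Matrix operations act mode by mode. These include the commutator $[\cdot,\cdot]$, the diagonal part $\operatorname{Diag}$, and the off-diagonal part $\operatorname{Off}$. Euclidean and Frobenius inner products are summed over the modes. A tuple of vectors is *sorted* if it is nonincreasing in each mode, and a *rearrangement* permutes the entries within each mode. The sorted eigenvalues of a symmetric tuple are denoted by $\lambda(\mathbf X)$.

We define

$$\mathbf P(\mathcal Y,\mathcal Z)^{(n)}=\mathbf Y_{(n)}\mathbf Z_{(n)}^{\mathrm T},\qquad \mathbf G(\mathcal T)=\mathbf P(\mathcal T,\mathcal T),\qquad \mathbf X\bullet\mathcal T=\sum_{n}\mathcal T\cdot_n\mathbf X^{(n)}.$$

The squared multilinear singular values of $\mathcal T$ are $\lambda(\mathbf G(\mathcal T))$. The derivative of $\mathbf G$ at $\mathcal T$ is $\mathbf J(\mathcal Z)=\mathbf P(\mathcal Z,\mathcal T)+\mathbf P(\mathcal T,\mathcal Z)$. For all $\mathbf X,\mathbf X'$ and all skew-symmetric $\boldsymbol\Omega$, we have

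$$\begin{gathered}\langle\mathcal Y,\mathbf X\bullet\mathcal Z\rangle=\langle\mathbf X,\mathbf P(\mathcal Y,\mathcal Z)\rangle,\qquad \mathbf J(\boldsymbol\Omega\bullet\mathcal T)=[\boldsymbol\Omega,\mathbf G(\mathcal T)],\\ \mathbf X\bullet(\mathbf X'\bullet\mathcal T)-\mathbf X'\bullet(\mathbf X\bullet\mathcal T)=[\mathbf X,\mathbf X']\bullet\mathcal T.\end{gathered}\tag{1}$$

### 1.2. Multilinear algebraic prerequisites

By Schur's theorem [17], the diagonal of a symmetric tuple $\mathbf X$ is a convex combination of rearrangements of $\lambda(\mathbf X)$. Hence, if $\mathbf y$ is any rearrangement of that diagonal,

$$\langle\mathbf s,\lambda(\mathbf X)-\mathbf y\rangle\ge0\quad\text{for every sorted }\mathbf s.\tag{2}$$

Let $C$ be the set of squared multilinear singular values of *complex* tensors of the given format. We use the following theorem of Mumford [8, Appendix]; see [12, Section 2] for the tensor setting.

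*The set $C$ is a rational polyhedral cone. Let $\boldsymbol\nu\in C$ be rational, with entries summing to one in each mode. Then there are an integer $k\ge1$, with $k\boldsymbol\nu$ integral, and a nonzero homogeneous polynomial $p$ of degree $k$ such that*

$$p\big(\mathcal T\cdot_1\mathbf L^{(1)}\cdots\cdot_N\mathbf L^{(N)}\big)=p(\mathcal T)\prod_{n,i}\big(l^{(n)}_{ii}\big)^{k\nu_i^{(n)}}\tag{3}$$

*for all invertible lower triangular matrices $\mathbf L^{(n)}$.*

## 2. WEIGHTED GRAMIAN EQUATIONS

We state the problem in Subsection 2.1. Subsections 2.2 and 2.3 give a necessary and a sufficient condition for a local minimum, which are matched in Subsection 2.4.

### 2.1. Definition

A symmetric tuple $\boldsymbol\Gamma$ is *feasible* if $\mathbf G(\mathcal T)=\boldsymbol\Gamma$ has a real solution. A diagonal target $\boldsymbol\Gamma$ prescribes an all-orthogonal tensor with given multilinear singular values, as in [6]. We also allow nondiagonal targets, as in [3].

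**Definition 1.** A *weighting* is a self-adjoint positive definite operator $\mathsf W$ on the space of symmetric tuples. Its *condition number* is the ratio of its extreme eigenvalues. The associated objective function is

$$f(\mathcal T)=\tfrac12\big\langle\mathbf G(\mathcal T)-\boldsymbol\Gamma,\ \mathsf W(\mathbf G(\mathcal T)-\boldsymbol\Gamma)\big\rangle.$$

A point is *second-order critical* if the gradient of $f$ vanishes and the Hessian is positive semidefinite. A local minimum is *spurious* if it is not global. With $\mathbf H=\mathsf W(\mathbf G(\mathcal T)-\boldsymbol\Gamma)$, we have

$$\nabla f=2\,\mathbf H\bullet\mathcal T,\qquad \nabla^2f[\mathcal Z,\mathcal Z]=2\langle\mathcal Z,\mathbf H\bullet\mathcal Z\rangle+\langle\mathbf J(\mathcal Z),\mathsf W\mathbf J(\mathcal Z)\rangle.\tag{4}$$

**Definition 2.** A pair $(\mathbf g,\mathbf h)$ is *normal* if

- $\mathbf g\in C$ and $\langle\mathbf h,\mathbf g\rangle=0$;
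- $\langle\mathbf h,\boldsymbol\nu\rangle\ge0$ for all $\boldsymbol\nu\in C$;
- $\mathbf s=\mathbf g-\mathbf h$ is sorted.

Equivalently, $\mathbf g$ is the projection of a sorted tuple $\mathbf s$ onto $C$, and $\mathbf h=\mathbf g-\mathbf s$. By the Hoffman–Wielandt inequality [17], every $\boldsymbol\Gamma$ with $\lambda(\boldsymbol\Gamma)\in C$ then satisfies

$$\|\operatorname{diag}(\mathbf s)-\boldsymbol\Gamma\|\ge\|\mathbf s-\lambda(\boldsymbol\Gamma)\|\ge\|\mathbf h\|.\tag{5}$$

### 2.2. Second-order critical points

The first lemma turns a point of $C$ into a perturbation of an arbitrary real tensor.

**Lemma 1.** Let $\mathcal T$ be a tensor, $\boldsymbol\nu\in C$ and $t>0$. There is a real tensor $\mathcal V$ with $\|\mathcal V\|^2\le4t\sum_i\nu^{(1)}_i$ such that $\mathbf P(\mathcal V,\mathcal T+\mathcal V)$ is upper triangular with diagonal $t\boldsymbol\nu$.

*Proof.* The case $\boldsymbol\nu=\mathbf 0$ is trivial. Otherwise, we rescale $t$ so that the entries of $\boldsymbol\nu$ sum to one in each mode. The norm bound allows us to pass to limits, so we may assume that $\boldsymbol\nu$ is rational. Take $p$ from (3). By keeping the real or the imaginary parts of its coefficients, we obtain a nonzero real polynomial that satisfies (3) for real $\mathbf L^{(n)}$. The function

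$$\psi(\mathcal V)=\frac tk\log|p(\mathcal T+\mathcal V)|-\frac12\|\mathcal V\|^2$$

attains a finite maximum at some real $\mathcal V$.

By Chebyshev's inequality, a real polynomial of degree at most $k$ has modulus at $1$ at most $4^k$ times its maximal modulus on $[-\frac12,\frac12]$. Hence, for some $|\xi|\le\frac12$,

$$\psi(\xi\mathcal V)\ge\psi(\mathcal V)-t\log4+\tfrac38\|\mathcal V\|^2.$$

Maximality gives $\|\mathcal V\|^2\le\frac83t\log4<4t$.

Let $\mathbf X$ be lower triangular. Multiply $\mathcal T+\mathcal V$ by $\exp(\epsilon\mathbf X^{(n)})$ in each mode $n$, and differentiate $\psi$ at $\epsilon=0$. By (3),

$$t\langle\mathbf X,\operatorname{diag}(\boldsymbol\nu)\rangle=\langle\mathcal V,\mathbf X\bullet(\mathcal T+\mathcal V)\rangle=\langle\mathbf X,\mathbf P(\mathcal V,\mathcal T+\mathcal V)\rangle.$$

As $\mathbf X$ is an arbitrary lower triangular tuple, the claim follows. □

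For $\mathcal T=0$ and $t=1$, the lemma gives $\mathbf G(\mathcal V)=\operatorname{diag}(\boldsymbol\nu)$. Thus $\boldsymbol\Gamma$ is feasible if and only if $\lambda(\boldsymbol\Gamma)\in C$, a known fact [9].

The next lemma describes second-order critical points of the unweighted problem with target $\mathbf S$. It uses only a restricted set of directions, which will matter in Section 4.

**Lemma 2.** Let $\mathbf G=\mathbf G(\mathcal T)$, let $\mathbf H$ be symmetric with $\mathbf H\bullet\mathcal T=0$, and put $\mathbf S=\mathbf G-\mathbf H$. Suppose that

$$q(\mathcal Z):=2\langle\mathcal Z,\mathbf H\bullet\mathcal Z\rangle+\|\mathbf J(\mathcal Z)\|^2\ge0$$

whenever $\mathbf J(\mathcal Z)=[\boldsymbol\Omega',\mathbf S]$ for some skew-symmetric $\boldsymbol\Omega'$. Then, after an orthogonal change of basis in each mode, $\mathbf G=\operatorname{diag}(\mathbf g)$ and $\mathbf H=\operatorname{diag}(\mathbf h)$ for a normal pair $(\mathbf g,\mathbf h)$.

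*Proof.* For skew-symmetric $\boldsymbol\Omega$, (1) gives

$$0=2\langle\boldsymbol\Omega\bullet\mathcal T,\mathbf H\bullet\mathcal T\rangle=\langle\mathbf H,[\boldsymbol\Omega,\mathbf G]\rangle=\langle\boldsymbol\Omega,[\mathbf H,\mathbf G]\rangle.$$

So $\mathbf G$, $\mathbf H$ and $\mathbf S$ commute. Diagonalize them simultaneously, with diagonals $\mathbf g,\mathbf h,\mathbf s$, and order the bases so that $\mathbf g+\mathbf s$ is sorted. Note that $\langle\mathbf h,\mathbf g\rangle=\langle\mathcal T,\mathbf H\bullet\mathcal T\rangle=0$.

Let $\mathcal Y$ be any tensor and $\mathbf M=\mathbf J(\mathcal Y)$. Since $\mathbf H\bullet(\boldsymbol\Omega\bullet\mathcal T)=-[\boldsymbol\Omega,\mathbf H]\bullet\mathcal T$, we have

$$q(\mathcal Y+\boldsymbol\Omega\bullet\mathcal T)=2\langle\mathcal Y,\mathbf H\bullet\mathcal Y\rangle-\langle[\boldsymbol\Omega,\mathbf H],2\mathbf M+[\boldsymbol\Omega,\mathbf G]\rangle+\|\mathbf M+[\boldsymbol\Omega,\mathbf G]\|^2.$$

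Substituting $\mathbf G=\mathbf H+\mathbf S$ yields

$$q(\mathcal Y+\boldsymbol\Omega\bullet\mathcal T)=2\langle\mathcal Y,\mathbf H\bullet\mathcal Y\rangle+\|\mathbf M+[\boldsymbol\Omega,\mathbf S]\|^2+\langle[\boldsymbol\Omega,\mathbf H],[\boldsymbol\Omega,\mathbf S]\rangle.\tag{6}$$

For indices $i<j$ in one mode, write $a_{ij}=g_i-g_j$ and $b_{ij}=s_i-s_j$, so that $a_{ij}+b_{ij}\ge0$. The hypothesis applies whenever $\mathbf J(\mathcal Z)$ is supported on pairs with $b_{ij}\ne0$. For such a pair, take $\mathcal Y=0$ and let $\boldsymbol\Omega$ generate the rotation in the $(i,j)$ plane. Then (6) equals $2a_{ij}b_{ij}$. Hence $a_{ij}b_{ij}\ge0$ for all pairs, and so $a_{ij},b_{ij}\ge0$. Thus $\mathbf g$ and $\mathbf s$ are sorted, and $\mathbf g\in C$.

It remains to prove $\langle\mathbf h,\boldsymbol\nu\rangle\ge0$ for $\boldsymbol\nu\in C$. Take $\mathcal V$ from Lemma 1, and let $\mathcal U$ be a limit point of $\mathcal V/\sqrt t$ as $t\to0$. Dividing $\mathbf P(\mathcal V,\mathcal T+\mathcal V)$ by $\sqrt t$ shows that $\mathbf P(\mathcal U,\mathcal T)$ is strictly upper triangular. Moreover, $t\langle\mathbf h,\boldsymbol\nu\rangle=\langle\mathcal V,\mathbf H\bullet(\mathcal T+\mathcal V)\rangle=\langle\mathcal V,\mathbf H\bullet\mathcal V\rangle$, so

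$$\langle\mathcal U,\mathbf H\bullet\mathcal U\rangle=\langle\mathbf h,\boldsymbol\nu\rangle.$$

The map $\mathcal Z\mapsto\mathbf H\bullet\mathcal Z$ multiplies entry $(i_1,\dots,i_N)$ by $\eta=\sum_nh^{(n)}_{i_n}$, and $\mathcal T$ is supported where $\eta=0$. Let $\mathcal Y$ retain the entries of $\mathcal U$ with $\eta<0$ and be zero elsewhere. Then $\langle\mathcal Y,\mathbf H\bullet\mathcal Y\rangle\le\langle\mathbf h,\boldsymbol\nu\rangle$.

Replacing the index $j$ by $i$ in one mode of a position with $\eta=0$ gives a position with $\eta=h_i-h_j$. Therefore, entry $(i,j)$ of $\mathbf P(\mathcal Y,\mathcal T)$ equals that of $\mathbf P(\mathcal U,\mathcal T)$ if $h_i<h_j$, and is zero otherwise. It follows that the symmetric tuple $\mathbf M=\mathbf J(\mathcal Y)$ is supported on pairs $i<j$ with $b_{ij}>a_{ij}\ge0$ and on their transposes.

Define a skew-symmetric $\boldsymbol\Omega$ by $\Omega_{ij}=M_{ij}/b_{ij}$ on these pairs, and by zero on all other pairs. Then $\mathbf M+[\boldsymbol\Omega,\mathbf S]=\mathbf 0$, and the last term of (6) is $2\sum_{n}\sum_{i<j}(a_{ij}-b_{ij})b_{ij}\Omega_{ij}^2\le0$. The tuple $\mathbf J(\mathcal Y+\boldsymbol\Omega\bullet\mathcal T)=\mathbf M+[\boldsymbol\Omega,\mathbf G]$ is supported on the same pairs, so the hypothesis applies. We obtain $0\le q(\mathcal Y+\boldsymbol\Omega\bullet\mathcal T)\le2\langle\mathbf h,\boldsymbol\nu\rangle$. □

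### 2.3. Construction of local minima

Conversely, every normal pair produces local minima.

**Lemma 3.** Let $(\mathbf g,\mathbf h)$ be normal, $\mathbf G(\mathcal T)=\operatorname{diag}(\mathbf g)$ and $0<\tau<1$. Suppose that the weighting $\mathsf W$ is the identity on tuples with zero diagonal, and that

$$\mathsf W(\operatorname{diag}(\mathbf g)-\boldsymbol\Gamma)=\tau\operatorname{diag}(\mathbf h).$$

Then $\mathcal T$ is a local minimum of $f$.

*Proof.* Let $\mathcal T'$ be close to $\mathcal T$, and let $\mathbf G(\mathcal T')$ have diagonal $\mathbf y$ and sorted eigenvalues $\boldsymbol\nu$. Its off-diagonal part has squared norm $\|\boldsymbol\nu\|^2-\|\mathbf y\|^2$. Being self-adjoint, $\mathsf W$ also preserves the diagonal tuples. Expanding $f$ and using $\langle\mathbf h,\mathbf g\rangle=0$, we get

$$f(\mathcal T')-f(\mathcal T)\ge\tau\langle\mathbf h,\mathbf y\rangle+\tfrac12\big(\|\boldsymbol\nu\|^2-\|\mathbf y\|^2\big).$$

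Since $\langle\mathbf h,\boldsymbol\nu\rangle\ge0$ and $\mathbf g-\mathbf h$ is sorted, (2) gives

$$\langle\mathbf h,\mathbf y\rangle\ge-\langle\mathbf h,\boldsymbol\nu-\mathbf y\rangle\ge-\langle\mathbf g,\boldsymbol\nu-\mathbf y\rangle.$$

Let $\tilde{\mathbf y}$ be the sorted rearrangement of $\mathbf y$. For $\mathbf y$ close to $\mathbf g$, sorting only exchanges positions at which $\mathbf g$ has equal entries, so $\langle\mathbf g,\tilde{\mathbf y}\rangle=\langle\mathbf g,\mathbf y\rangle$. Also, $\tilde{\mathbf y}-\tau\mathbf g$ is then sorted, because $\tau<1$. Finally, $\frac12(\|\boldsymbol\nu\|^2-\|\tilde{\mathbf y}\|^2)\ge\langle\tilde{\mathbf y},\boldsymbol\nu-\tilde{\mathbf y}\rangle$. Combining these facts with (2),

$$f(\mathcal T')-f(\mathcal T)\ge\langle\tilde{\mathbf y}-\tau\mathbf g,\ \boldsymbol\nu-\tilde{\mathbf y}\rangle\ge0.\qquad\square$$

### 2.4. The threshold

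**Definition 3.** A triple $(\mathbf g,\mathbf h,\mathbf x)$ is *admissible* if $(\mathbf g,\mathbf h)$ is normal and $\mathbf x$ is a rearrangement of an element of $C$. With $\mathbf s=\mathbf g-\mathbf h$ and $\mathbf d=\mathbf s-\mathbf x$, we define

$$\theta=\sup\frac{\langle\mathbf h,\mathbf d\rangle}{\|\mathbf d\|^2},\qquad\kappa^*=1+\frac1\theta,\tag{7}$$

where the supremum runs over admissible triples with $\mathbf d\neq\mathbf 0$. We set $\kappa^*=\infty$ if $\theta=0$.

**Theorem 1.** For every format, the supremum in (7) is attained and $0\le\theta<1$. In particular, $\kappa^*>2$. Furthermore:

1. If $\boldsymbol\Gamma$ is feasible and $\mathsf W$ has condition number less than $\kappa^*$, then every second-order critical point of $f$ solves $\mathbf G(\mathcal T)=\boldsymbol\Gamma$.
2. For every $\kappa>\kappa^*$, there are a feasible diagonal target and a weighting of condition number less than $\kappa$ for which $f$ has a spurious local minimum.

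*Proof.* Taking $\mathbf h=\mathbf 0$ shows that $\theta\ge0$. If we fix the face of $C$ whose relative interior contains $\mathbf g$, and the permutations that sort $\mathbf x$, the conditions on an admissible triple become linear. The pairs $(\mathbf h,\mathbf d)$ therefore form a finite union of polyhedral cones, which is closed. By (5), $\|\mathbf h\|\le\|\mathbf d\|$. Restricting to $\|\mathbf d\|=1$, we see that the supremum is attained and is at most one.

If $\theta=1$, a maximizing triple has $\mathbf h=\mathbf d\ne\mathbf 0$. By (5), $\|\mathbf s-\xi\mathbf x\|$ is then minimized over $\xi\ge0$ at $\xi=1$, so $\langle\mathbf d,\mathbf x\rangle=0$. We also have $\langle\mathbf d,\mathbf g\rangle=0$ and $\mathbf g-\mathbf x=2\mathbf d$. This forces $\mathbf d=\mathbf 0$, a contradiction.

*Part 1.* Let $\kappa<\kappa^*$ be the condition number, and scale $\mathsf W$ so that its eigenvalues lie in $[1/\kappa,1]$. At a second-order critical point, put

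$$\mathbf H=\mathsf W(\mathbf G-\boldsymbol\Gamma),\qquad\mathbf S=\mathbf G-\mathbf H,\qquad\mathbf D=\mathbf S-\boldsymbol\Gamma=(\mathsf W^{-1}-\mathsf I)\mathbf H.$$

The eigenvalues of $\mathsf W^{-1}-\mathsf I$ lie in $[0,\kappa-1]$, so

$$\|\mathbf D\|^2\le(\kappa-1)\langle\mathbf H,\mathbf D\rangle.\tag{8}$$

By (4), $\mathbf H\bullet\mathcal T=0$ and $q(\mathcal Z)\ge\nabla^2f[\mathcal Z,\mathcal Z]\ge0$ for all $\mathcal Z$. We may therefore work in the bases of Lemma 2. For fixed $\lambda(\boldsymbol\Gamma)$, the quantity

$$\langle\mathbf H,\mathbf S-\boldsymbol\Gamma\rangle-\theta\|\mathbf S-\boldsymbol\Gamma\|^2$$

is an affine function of the diagonal of $\boldsymbol\Gamma$. By (7), it is nonpositive at every rearrangement of $\lambda(\boldsymbol\Gamma)$. Schur's theorem now gives $\langle\mathbf H,\mathbf D\rangle\le\theta\|\mathbf D\|^2$. Since $(\kappa-1)\theta<1$, (8) implies $\mathbf D=\mathbf 0$. Then $\mathbf H=\mathbf 0$ by (5), and so $\mathbf G=\boldsymbol\Gamma$.

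*Part 2.* Here $\theta>0$. Take a maximizing triple and set

$$\boldsymbol\Gamma=\operatorname{diag}(\mathbf x),\qquad\mathbf H=\tau\operatorname{diag}(\mathbf h),\qquad\mathbf D=\operatorname{diag}(\mathbf g-\tau\mathbf h-\mathbf x).$$

For $\tau<1$ close to one, $\langle\mathbf H,\mathbf D\rangle>0$ and $1+\|\mathbf D\|^2/\langle\mathbf H,\mathbf D\rangle<\kappa$. Define $\mathsf W$ by

$$\mathsf W^{-1}\mathbf X=\mathbf X+\frac{\langle\mathbf D,\mathbf X\rangle}{\langle\mathbf H,\mathbf D\rangle}\,\mathbf D.$$

This weighting has condition number less than $\kappa$ and fixes all tuples with zero diagonal. Moreover, $\mathsf W^{-1}\mathbf H=\operatorname{diag}(\mathbf g)-\boldsymbol\Gamma$. By Lemma 3, any $\mathcal T$ with $\mathbf G(\mathcal T)=\operatorname{diag}(\mathbf g)$ is a local minimum. It is spurious because $\mathbf H\ne\mathbf 0$ and $\boldsymbol\Gamma$ is feasible. □

The theorem makes no claim at $\kappa=\kappa^*$.

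## 3. THRESHOLDS FOR PARTICULAR FORMATS

We compute $\kappa^*$ exactly in Subsections 3.1 and 3.2. Subsections 3.3 and 3.4 give upper bounds, each obtained from a single admissible triple.

### 3.1. Square matrices

A matrix with given singular values is easy to write down. Nevertheless, the least-squares problem for large square matrices is already asymptotically the worst case.

**Theorem 2.** For the format $m\times m$ with $m\ge2$, we have $\kappa^*=2+\tan^2(\pi/2m)$.

*Proof.* We show that $\theta=\cos^2(\alpha/2)$ with $\alpha=\pi/m$. The cone $C$ consists of the pairs of equal, sorted, nonnegative vectors. For a sorted $\mathbf s$, let $\mathbf z\ge\mathbf 0$ be the negative part of $(\mathbf s^{(1)}+\mathbf s^{(2)})/2$, and let $\mathbf e=(\mathbf s^{(2)}-\mathbf s^{(1)})/2$. Both components of $\mathbf g$ equal the positive part of $(\mathbf s^{(1)}+\mathbf s^{(2)})/2$, so $\mathbf h=(\mathbf z+\mathbf e,\mathbf z-\mathbf e)$.

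Write $\mathbf d=(\mathbf u,\mathbf v)$ and $\mathbf x^{(2)}=\boldsymbol\Pi\mathbf x^{(1)}$, with $\boldsymbol\Pi$ a permutation matrix. Since $\mathbf x\ge\mathbf 0$, we have $\langle\mathbf z,\mathbf u+\mathbf v\rangle\le0$, and hence $\langle\mathbf h,\mathbf d\rangle\le\langle\mathbf e,\mathbf u-\mathbf v\rangle$.

Put $\mathbf w=\mathbf v-\boldsymbol\Pi\mathbf u=\mathbf s^{(2)}-\boldsymbol\Pi\mathbf s^{(1)}$. The rearrangement inequality gives $\|2\mathbf e\|\le\|\mathbf w\|$. Let the subscripts $0$ and $\perp$ denote projection onto the fixed space of $\boldsymbol\Pi$ and onto its orthogonal complement. Then $\mathbf w_0=2\mathbf e_0=\mathbf v_0-\mathbf u_0$, so $\|2\mathbf e_\perp\|\le\|\mathbf w_\perp\|$ and $\langle\mathbf e_0,\mathbf u_0-\mathbf v_0\rangle\le0$. Consequently,

$$\begin{aligned}\langle\mathbf h,\mathbf d\rangle&\le\tfrac14\big(\|\mathbf w_\perp\|^2+\|\mathbf u_\perp-\mathbf v_\perp\|^2\big)\\&=\tfrac12\big(\|\mathbf u_\perp\|^2+\|\mathbf v_\perp\|^2\big)-\tfrac12\langle\mathbf v_\perp,(\mathbf I+\boldsymbol\Pi)\mathbf u_\perp\rangle.\end{aligned}$$

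On the complement, the eigenvalues of $\boldsymbol\Pi$ are roots of unity of order between 2 and $m$. So $\mathbf I+\boldsymbol\Pi$ has norm at most $2\cos\alpha$ there. This gives $\theta\le\frac12(1+\cos\alpha)=\cos^2(\alpha/2)$.

For the reverse inequality, let $\phi_j=\alpha/2+2\alpha j$, with $j$ taken modulo $m$. With the upper sign for mode 1 and the lower sign for mode 2, set

$$s_j=1+\cos(\alpha/2)\cos(\phi_j\pm\alpha/2),\qquad x_j=1+\cos(\phi_j\pm\alpha).$$

The two components of $\mathbf x$ are nonnegative cyclic shifts of each other. The product $(s^{(1)}_i-s^{(1)}_j)(s^{(2)}_i-s^{(2)}_j)$ is a nonnegative multiple of $\sin(\alpha(i+j+1))\sin(\alpha(i+j))\ge0$. Hence a single relabeling of the indices sorts both components of $\mathbf s$, and we obtain an admissible triple with $\mathbf z=\mathbf 0$. We find

$$e_j=\tfrac12\sin\alpha\sin\phi_j,\qquad u_j=\sin\tfrac\alpha2\,\sin(\phi_j+\tfrac\alpha2),\qquad v_j=-\sin\tfrac\alpha2\,\sin(\phi_j-\tfrac\alpha2).$$

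Since $\sum_j\cos2\phi_j=0$, it follows that $\langle\mathbf h,\mathbf d\rangle=\frac m4\sin^2\alpha$ and $\|\mathbf d\|^2=m\sin^2(\alpha/2)$. Their ratio is $\cos^2(\alpha/2)$. □

### 3.2. Binary tensors

For binary tensors, the threshold grows with the order.

**Theorem 3.** For the format $2\times\cdots\times2$ of order $N\ge2$, we have $\kappa^*=2N-3+4/N$.

*Proof.* By Theorem 2, we may assume $N\ge3$. We show that $\theta=1/A$ with $A=N+(N-2)^2/N$.

Write the mode-$n$ component of a tuple as $(t_n+r_n,\,t_n-r_n)/\sqrt2$. These coordinates are orthonormal. Sorted means $r_n\ge0$, and rearrangements change signs of the $r_n$. By the polygon inequalities of Higuchi, Sudbery and Szulc [18], the cone $C$ is given by

$$t_1=\dots=t_N=t,\qquad0\le r_n\le t,\qquad\ell_n:=(N-2)t+r_n-\sum_{k\ne n}r_k\ge0.$$

Consider an admissible triple, with $\mathbf x$ a rearrangement of $\boldsymbol\nu\in C$, and put $\rho_n=r_n(\mathbf h)$. Since $\langle\mathbf h,\mathbf g\rangle=0\le\langle\mathbf h,\boldsymbol\nu\rangle$,

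$$\langle\mathbf h,\mathbf d\rangle\le\langle\mathbf h,\boldsymbol\nu-\mathbf x\rangle-\|\mathbf h\|^2=2\sum_{n:\,r_n(\mathbf x)<0}\rho_n|r_n(\mathbf x)|-\|\mathbf h\|^2.\tag{9}$$

If this is positive, we may assume that $\rho_1>0$ and $r_1(\mathbf x)=-\xi<0$. By Farkas' lemma, on the subspace of equal $t_n$ we have

$$\langle\mathbf h,\cdot\rangle=\sum_n\big(\alpha_n\ell_n+\beta_n(t-r_n)+\gamma_nr_n\big).$$

All coefficients are nonnegative, and only constraints that are active at $\mathbf g$ occur. With $\sigma=\sum_n\alpha_n$, this gives $\rho_n=2\alpha_n-\sigma-\beta_n+\gamma_n$.

As $r_1(\mathbf g)=r_1(\mathbf s)+\rho_1>0$, we have $\gamma_1=0$. Hence $\alpha_1>0$ and $\ell_1(\mathbf g)=0$. The latter reads $t-r_1=\sum_{k\ne1}(t-r_k)$, so $r_k(\mathbf g)\ge r_1(\mathbf g)>0$ and all $\gamma_k$ vanish. It follows that

$$\rho_k\le\sigma-2\alpha_1\le-\rho_1\quad(k\ne1),\qquad\sum_nt_n(\mathbf h)\ge(N-2)\sigma\ge(N-2)\rho_1.$$

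Thus $\|\mathbf h\|^2\ge A\rho_1^2$, and only $n=1$ contributes positively to (9). Since $r_1(\mathbf d)=r_1(\mathbf s)+\xi\ge\xi$, we obtain

$$\langle\mathbf h,\mathbf d\rangle\le2\rho_1\xi-A\rho_1^2\le\xi^2/A\le\|\mathbf d\|^2/A.$$

To attain this bound, let $\mathbf h$ have $t_n=(N-2)/N$ for all $n$ and $(r_n)=(1,-1,\dots,-1)$. It represents $\ell_1$, and $\|\mathbf h\|^2=A$. Let $\mathbf g$ have a large common value $t$, with $r_1=1$ and $r_k=t-(t-1)/(N-1)$ for $k\ne1$. Then $(\mathbf g,\mathbf h)$ is normal and $r_1(\mathbf s)=0$.

Let $\boldsymbol\nu$ and $\mathbf x$ agree with $\mathbf s$, except that $r_1(\boldsymbol\nu)=A$ and $r_1(\mathbf x)=-A$. We have $\ell_1(\boldsymbol\nu)=\langle\mathbf h,\mathbf s\rangle+A=0$ and $r_1(\boldsymbol\nu)>0$. All other inequalities hold at $\mathbf g$ with slack growing linearly in $t$, whereas $\boldsymbol\nu-\mathbf g$ is bounded. So $\boldsymbol\nu\in C$ for large $t$. The only nonzero coordinate of $\mathbf d$ is $r_1(\mathbf d)=A$, and the quotient in (7) equals $1/A$. □

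### 3.3. Tensors with one long mode

The next result shows that a higher order does not by itself raise the threshold.

**Theorem 4.** Let $I_1\ge2$ and $I_N\ge I_1m$, where $m=I_2\cdots I_{N-1}$ (with $m=1$ if $N=2$). Then $\kappa^*\le2+1/m$. For every $\kappa>2+1/m$, some feasible diagonal target has a spurious local minimum under a weighting of condition number less than $\kappa$ that only rescales the diagonal equations.

*Proof.* Let $\mathbf a=(1,0,\dots,0,-1)\in\mathbb R^{I_1}$. Put $\mathbf h^{(1)}=-\mathbf a$. Let $\mathbf h^{(N)}$ consist of the entries of $\mathbf a$, each repeated $m$ times, followed by zeros. The other components of $\mathbf h$ are zero.

For any tensor, $\mathbf G^{(1)}$ is a partial trace of the $I_1m\times I_1m$ matrix $\mathbf T_{(N)}^{\mathrm T}\mathbf T_{(N)}$. By Ky Fan's principle [17], each eigenvalue of $\mathbf G^{(1)}$ lies between the sum of the $m$ smallest and the sum of the $m$ largest eigenvalues of that matrix. Hence $\langle\mathbf h,\boldsymbol\nu\rangle\ge0$ on $C$.

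For $0\le\beta\le2$, take a tensor with mutually orthogonal mode-$N$ vectors, in which the vector at position $(i_1,\dots,i_{N-1})$ has squared norm $2+\beta a_{i_1}$. Let $\boldsymbol\nu_\beta\in C$ be its squared multilinear singular values. In mode 1, they are $m(2+\beta a_i)$. In mode $N$, they are $2+\beta a_i$, each repeated $m$ times, followed by zeros. In the other modes, they do not depend on $\beta$.

With $\mathbf g=\boldsymbol\nu_1$, the pair $(\mathbf g,\mathbf h)$ is normal. Take $\beta=1+1/m$, and obtain $\mathbf x$ from $\boldsymbol\nu_\beta$ by reversing the first $I_1m$ entries in mode $N$. Then $\mathbf d^{(N)}=\beta\mathbf h^{(N)}$, and the other components of $\mathbf d$ vanish. Thus $\theta\ge1/\beta$.

For the last claim, give weight $\tau$ to the diagonal entries in mode 1, weight $\tau/(1+\beta)$ to those in mode $N$, and weight one to all other entries. This weighting maps $\operatorname{diag}(\mathbf g-\mathbf x)$ to $\tau\operatorname{diag}(\mathbf h)$ and has condition number $(2+1/m)/\tau$. Apply Lemma 3 with $\tau$ close to one. □

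Theorems 1, 2 and 4 show that, for every order $N\ge2$, the infimum of $\kappa^*$ over all formats is 2.

### 3.4. General formats

The growth in Theorem 3 is the fastest possible, up to a constant factor.

**Theorem 5.** If at least two modes have size at least 2, then $\kappa^*\le8N-13$.

*Proof.* Assume $I_1\ge\dots\ge I_N$. Let $\mathbf a\in\mathbb R^{I_2}$ be the sorted vector with $\lfloor I_2/2\rfloor$ entries $1$, as many entries $-1$, and at most one zero. In mode 1, vectors of length $I_2$ are padded with zeros. For $n\ge3$, let $\mathbf b^{(n)}=(0,1,\dots,1)$, and put

$$\mathbf h=(\mathbf a,-\mathbf a,2\mathbf b^{(3)},\dots,2\mathbf b^{(N)}).$$

Every $\boldsymbol\nu\in C$ is realized by a tensor with $\mathbf G(\mathcal T)=\operatorname{diag}(\boldsymbol\nu)$. Let $\mathbf F$ be its matrix slice with $i_3=\dots=i_N=1$. Then

$$\epsilon:=\|\mathcal T\|^2-\|\mathbf F\|^2\le\sum_{n\ge3}\langle\mathbf b^{(n)},\boldsymbol\nu^{(n)}\rangle.$$

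The matrices $\mathbf G^{(1)}-\mathbf F\mathbf F^{\mathrm T}$ and $\mathbf G^{(2)}-\mathbf F^{\mathrm T}\mathbf F$ are positive semidefinite with trace $\epsilon$. By monotonicity of eigenvalues, $\langle\mathbf a,\boldsymbol\nu^{(1)}\rangle-\langle\mathbf a,\boldsymbol\nu^{(2)}\rangle\ge-2\epsilon$. Hence $\langle\mathbf h,\boldsymbol\nu\rangle\ge0$.

Set $\ell=4\sum_{n\ge3}(I_n-1)/\|\mathbf a\|^2\le4(N-2)$ and $c=\ell+2$. For $0\le\beta\le c$, let $\boldsymbol\nu_\beta\in C$ belong to a tensor that vanishes outside $\mathbf F$, where $\mathbf F$ has squared singular values $c+\beta a_i$. With $\mathbf g=\boldsymbol\nu_1$, the pair $(\mathbf g,\mathbf h)$ is normal. Obtain $\mathbf x$ from $\boldsymbol\nu_c$ by reversing the first $I_2$ entries in mode 1. Then $\mathbf d=(c\,\mathbf a,-\ell\,\mathbf a,-2\mathbf b^{(3)},\dots,-2\mathbf b^{(N)})$, and

$$\theta\ge\frac{c+\ell-\ell}{c^2+\ell^2+\ell}=\frac{\ell+2}{2\ell^2+5\ell+4}\ge\frac1{2\ell+2}.$$

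Therefore, $\kappa^*\le2\ell+3\le8N-13$. □

## 4. APPLICATIONS

Subsection 4.1 treats the triangular system of [6], including unsolvable instances. Subsection 4.2 draws a consequence for a damped Gauss–Newton method.

### 4.1. The triangular system

For $\omega>0$, consider

$$f_\omega(\mathcal T)=\tfrac12\|\operatorname{Diag}(\mathbf G(\mathcal T)-\boldsymbol\Gamma)\|^2+\tfrac\omega2\|\operatorname{Off}(\mathbf G(\mathcal T)-\boldsymbol\Gamma)\|^2.$$

The objective function of [6] is $f_{1/2}$. By Theorem 1, $f_\omega$ has no spurious local minima for any feasible target when $\frac12\le\omega\le2$. In practice, feasibility is often unknown. For diagonal targets, the following result removes this assumption.

**Theorem 6.** Let $0<\omega\le1$, and let $\boldsymbol\Gamma$ be any real diagonal tuple. In every format, each second-order critical point of $f_\omega$ is a global minimum. For every $\omega>1$, there is a positive diagonal target of format $2\times2$ for which $f_\omega$ has a spurious local minimum.

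*Proof.* At a second-order critical point, put

$$\mathbf H=\omega^{-1}\operatorname{Diag}(\mathbf G-\boldsymbol\Gamma)+\operatorname{Off}(\mathbf G).$$

Then $\mathbf S=\mathbf G-\mathbf H$ is diagonal. By (4), $\mathbf H\bullet\mathcal T=0$ and

$$\nabla^2f_\omega[\mathcal Z,\mathcal Z]=\omega\,q(\mathcal Z)+(1-\omega)\|\operatorname{Diag}\mathbf J(\mathcal Z)\|^2.$$

The last term vanishes if $\mathbf J(\mathcal Z)=[\boldsymbol\Omega',\mathbf S]$, so Lemma 2 applies. By (5), $\|\mathbf G'-\mathbf S\|\ge\|\mathbf G-\mathbf S\|$ for every $\mathbf G'=\mathbf G(\mathcal T')$. Expanding around $\mathbf G$, in the original bases, we get

$$f_\omega(\mathcal T')-f_\omega(\mathcal T)=\tfrac\omega2\big(\|\mathbf G'-\mathbf S\|^2-\|\mathbf G-\mathbf S\|^2\big)+\tfrac{1-\omega}2\|\operatorname{Diag}(\mathbf G'-\mathbf G)\|^2\ge0.$$

Now let $\omega>1$, and take the normal pair $\mathbf g=((5,3),(5,3))$ and $\mathbf h=((1,-1),(-1,1))$. Choose $1<\rho<\min(\omega,3)$ and $\boldsymbol\Gamma=\operatorname{diag}(\mathbf g-\rho\mathbf h)$. Lemma 3, applied to $f_\omega/\omega$ with $\tau=\rho/\omega$, shows that the matrix $\operatorname{diag}(\sqrt5,\sqrt3)$ is a local minimum. Exchanging its rows changes the mode-1 residuals from $\pm\rho$ to $\pm(\rho-2)$ and leaves mode 2 unchanged. This lowers $f_\omega$. □

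Hence, a second-order critical point of the objective function in [6] either has the requested multilinear singular values or proves that no tensor of that format has them.

### 4.2. Damped Gauss–Newton method

Let $\mathbf z=\operatorname{vec}(\mathcal T)$, and let $\mathbf B(\mathbf z)$ be the matrix of the quadratic form $\langle\mathbf J(\mathcal Z),\mathsf W\mathbf J(\mathcal Z)\rangle$. Consider the iteration with fixed damping

$$\Phi(\mathbf z)=\mathbf z-(\mathbf B(\mathbf z)+\mu\mathbf I)^{-1}\nabla f(\mathbf z).$$

**Corollary 1.** Assume the hypotheses of Part 1 of Theorem 1, or those of the first claim of Theorem 6. For every $c$, there is a $\mu_0$ with the following property. For each $\mu\ge\mu_0$ and almost every starting point with $f<c$, the iterates converge to a global minimum.

*Proof.* The open set $\{f<c\}$ is bounded. On it, $\Phi(\mathbf z)-\mathbf z$ and its derivative are $\mathcal O(1/\mu)$. For large $\mu$, the map $\Phi$ is therefore a local diffeomorphism, and Taylor's theorem gives

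$$f(\mathbf z)-f(\Phi(\mathbf z))\ge\tfrac\mu2\|\Phi(\mathbf z)-\mathbf z\|^2\ge\tfrac14\|\nabla f(\mathbf z)\|\,\|\Phi(\mathbf z)-\mathbf z\|.$$

In particular, the set is invariant. For an analytic function, bounded sequences with this descent property converge [19]. The limit is a fixed point of $\Phi$ and hence a critical point.

At a critical point that is not a global minimum, the Hessian has a negative eigenvalue. The derivative $\mathbf I-(\mathbf B+\mu\mathbf I)^{-1}\nabla^2f$ of $\Phi$ then has an eigenvalue greater than one. For a local diffeomorphism, the starting points that converge to such fixed points form a null set [20]. □

The corollary concerns fixed damping. It does not cover the dogleg trust-region strategy used in [6].

## 5. CONCLUSION AND FUTURE RESEARCH

We determined, in terms of the cone of feasible squared multilinear singular values, how much solvable Gramian equations can be reweighted before spurious local minima appear. Condition number 2 is safe in every format, and no larger constant is. The threshold was computed in closed form for square matrices and binary tensors. For the triangular system with a diagonal target, solvability is not needed.

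For cubic third-order tensors of size $I\ge2$, our results give $2<\kappa^*\le11$, with the exact value $13/3$ for $I=2$. The behavior as $I\to\infty$ remains open. Theorem 6 shows that particular weightings can be safe far beyond $\kappa^*$, and it would be useful to know whether this also holds for row equilibration of the Jacobian.
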